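\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{algorithm}{Algorithm}
\newcommand{\rd}{\,\mathrm{d}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Discrepancy Bounds for Deterministic Acceptance-Rejection Samplers Beyond $N^{-2/(s+1)}$ in Every Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study acceptance-rejection sampling on $[0,1]^{s-1}$ driven by explicit infinite sequences. For $s=2$ and $C^2$ densities with non-vanishing curvature, Zhu and Dick showed that an algebraic Kronecker sequence produces $N$ samples with star-discrepancy $\mathcal{O}(N^{-2/3}\log N)$. We prove that the same sequence gives $o(N^{-2/3})$, and that its analogue gives $o(N^{-2/(s+1)})$ for every $s\ge2$. If the second derivatives are H\"older continuous, the exponent itself improves.

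We then shear the last coordinate of the sequence by a fixed function and thereby dispense with both curvature and smoothness. The sheared sequence attains the optimal order $\mathcal{O}(N^{-2/(s+1)})$ uniformly over all concave densities, and $o(N^{-2/(s+1)})$ for each one of them. For no driver sequence can the little-$o$ be replaced by a prescribed rate.

{\bf Keywords}: Acceptance-rejection sampler, discrepancy, Kronecker sequence, concave density, integration error.
\end{abstract}

\section{Introduction}

Acceptance-rejection is a basic method for sampling from a density which can be evaluated but is known only up to a constant \cite{Dev}. When its random input is replaced by a deterministic one, the quality of the output is measured by its discrepancy. Throughout, $s\ge2$, $d=s-1$, and $\psi:[0,1]^d\to[0,L]$ is an unnormalized density with $C=\int\psi>0$. The star-discrepancy of an $N$-element set $P_N\subset[0,1]^d$ with respect to $\psi$ is
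\[
D^*_{N,\psi}(P_N)=\sup_{t\in[0,1]^d}\Big|\frac{\#(P_N\cap[0,t))}{N}-\frac1C\int_{[0,t)}\psi(x)\rd x\Big|,
\]
where $[0,t)=\prod_i[0,t_i)$. We give it the value $1$ if $N=0$. The sampler is the following.

\begin{algorithm}
Let $\psi$, $L$ and a driver set $T_M\subset[0,1)^d\times[0,1)$ of $M$ points be given.
\begin{itemize}
\item[i)] Accept $(x,y)\in T_M$ if $Ly\le\psi(x)$. Let $N$ be the number of accepted points.
\item[ii)] Return the list $Q_N(T_M;\psi)$ of their $x$-components.
\end{itemize}
\end{algorithm}

Our aim is one explicit infinite driver sequence, chosen without reference to $\psi$, whose initial segments perform as well as possible on a large class of targets.

\subsection{Discrepancy bounds}

Zhu and Dick \cite{ZD14} obtained the order $N^{-1/s}$ for concave densities with $(t,m,s)$-nets as drivers. They also proved a lower bound.

\begin{proposition}[{\cite[Theorem 2]{ZD14}}]\label{P:lower}
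For every $T_M$ there is a concave density $\psi$ with $D^*_{N,\psi}(Q_N(T_M;\psi))\ge c_sN^{-2/(s+1)}$, where $c_s>0$ depends only on $s$.
\end{proposition}

As they observed, the non-explicit point sets of Beck \cite{Beck} and Stute \cite{Stute} attain this order up to logarithmic factors. For a density fixed in advance, stratified random inputs give $N^{-1/2-1/(2s)}\sqrt{\log N}$ with positive probability \cite{ZD16}, but which realizations are good depends on the density.

Fix real numbers $\alpha=(\alpha_1,\dots,\alpha_s)$ such that $1,\alpha_1,\dots,\alpha_s$ is a basis of a number field of degree $s+1$; one may take $\alpha_i=2^{i/(s+1)}$. With $\{\cdot\}$ the fractional part, put
\[
x_j=(\{j\alpha_1\},\dots,\{j\alpha_d\}),\qquad
\mathcal{K}_M=\big\{(x_j,\{j\alpha_s\})\mid j=1,\dots,M\big\}.
\]
The closest earlier work is \cite{ZD17}, which builds on Brandolini, Colzani, Gigante and Travaglini \cite{BCGT}. It treats $s=2$ and $\psi\in C^2$ with $\psi''\neq0$, and proves the bounds $\mathcal{O}(N^{-2/3}\log N)$ for $\mathcal{K}_M$ and $\mathcal{O}(N^{-2/3})$ for Fibonacci lattices. Higher dimensions are left open there. Our first theorem goes below both bounds, under weaker assumptions and for all $s$.

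We call $\psi$ strongly convex if $\psi-c|x|^2$ is convex for some $c>0$, and strongly concave if $-\psi$ is strongly convex. For $0<\mu\le1$ we write $\psi\in C^{2,\mu}$ if $\psi$ extends to a neighbourhood of the cube with $\mu$-H\"older second derivatives. By $\eta_\mu$ we denote positive numbers depending only on $s$ and $\mu$.

\begin{theorem}\label{T:K}
Let $\psi$ be Lipschitz continuous and strongly concave or strongly convex. Then, as $M\to\infty$,
\[
D^*_{N,\psi}(Q_N(\mathcal{K}_M;\psi))=o\big(N^{-2/(s+1)}\big).
\]
If moreover $\psi\in C^{2,\mu}$, the discrepancy is $\mathcal{O}(N^{-2/(s+1)-\eta_\mu})$.
\end{theorem}

The curvature need not come from the density, since it can be built into the driver. Let
\[
g(x)=-\sum_{i=1}^d\log\big(x^{(i)}(1-x^{(i)})\big),\qquad
\mathcal{S}_M=\big\{(x_j,\{g(x_j)-j\alpha_s\})\mid j=1,\dots,M\big\},
\]
where $x^{(i)}$ is the $i$-th coordinate of $x$.

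\begin{theorem}\label{T:S}
Let $\psi$ be concave or, more generally, let $\psi-2L|x|^2$ be concave. Write $D=D^*_{N,\psi}(Q_N(\mathcal{S}_M;\psi))$.
\begin{itemize}
\item[i)] Whenever $N\ge1$, we have $D\le c_\alpha(L/C)^{(s-1)/(s+1)}N^{-2/(s+1)}$, where $c_\alpha$ depends only on $\alpha$.
\item[ii)] As $M\to\infty$, we have $D=o(N^{-2/(s+1)})$.
\item[iii)] If $\psi\in C^{2,\mu}$, then $D=\mathcal{O}(N^{-2/(s+1)-\eta_\mu})$.
\end{itemize}
\end{theorem}

For concave $\psi$ and $L=\sup\psi$, comparison with a cone gives $L/C\le s$. Part i) is then uniform over all concave densities and has exactly the order of Proposition~\ref{P:lower}. The theorem also covers every $C^2$ density, whatever its curvature, once $4L$ is an upper bound for the eigenvalues of its Hessian. The next result shows that the little-$o$ statements cannot be improved either.

\begin{theorem}\label{T:opt}
Let $T_M$, $M\ge1$, be arbitrary driver sets, let $L=1$ and let $\eps_M\to0$. There is a $C^2$ density $\psi$ with values in $(0,1)$ and negative definite Hessian such that
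\[
D^*_{N,\psi}(Q_N(T_M;\psi))>\eps_MM^{-2/(s+1)}\quad\text{for infinitely many }M.
\]
\end{theorem}

The exponent $2/(s+1)$ is that of the lattice point estimates of van der Corput and Hlawka, which have been improved by exponential sum methods for smoother boundaries (of class $C^3$ in Huxley's work); see the survey \cite{IKKN}. From that theory we take smoothing, Poisson summation and a derivative test. The way the Diophantine properties of $\alpha$ enter follows \cite{BCGT}. The contrast between a uniform $\mathcal{O}$ and an individual $o$ has a precedent in Petrov's theorem \cite{Pet} on the number of lattice points lying on dilates of a strictly convex curve. Theorem~\ref{T:opt} combines Schmidt's cap argument \cite{Sch75} with Baire's theorem. The main new step is Lemma~\ref{L:cancel}, which extracts cancellation from second order information alone.

\subsection{Integration error}

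Aistleitner and Dick \cite{AD} proved the following Koksma-Hlawka inequality, in which $V_{HK}$ is the variation in the sense of Hardy and Krause.

\begin{proposition}
For measurable $f$ on $[0,1]^d$ with $V_{HK}(f)<\infty$,
\[
\Big|\frac1N\sum_{x\in P_N}f(x)-\frac1C\int f\psi\Big|\le V_{HK}(f)\,D^*_{N,\psi}(P_N).
\]
\end{proposition}

\begin{corollary}
Under the assumptions of Theorem~\ref{T:K} or Theorem~\ref{T:S}, the accepted samples integrate all $f$ with $V_{HK}(f)\le1$ with worst-case error $o(N^{-2/(s+1)})$. If $\psi\in C^{2,\mu}$, the error is $\mathcal{O}(N^{-2/(s+1)-\eta_\mu})$.
\end{corollary}

\section{Examples}

\begin{example}\rm
The first test density of \cite{ZD17} is $\frac3{16}(4\sin(\pi x/2)-x^{5/2}-x^2)$. It is strongly concave and belongs to $C^{2,1/2}$, though not to $C^3$. The experiments reported there indicate an exponent larger than $2/3$ for $\mathcal{K}_M$. Theorem~\ref{T:K} proves this.
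\end{example}

\begin{example}\rm
The density $\min_ix^{(i)}$ is piecewise linear, its square root has unbounded gradient, and $\exp(-|x|^2)$ is neither convex nor concave on the cube. All three satisfy the assumption of Theorem~\ref{T:S} with $L=1$.
\end{example}

\section{A quality criterion for driver sequences}\label{S:crit}

We write $\gamma=d/(d+2)=1-2/(s+1)$, $e(t)=e^{2\pi\mathrm{i}t}$, and $\|t\|$ for the distance from $t$ to $\ZZ$. The letter $\eta$ is a positive constant which depends only on $s$ and may decrease from line to line, so that $m^{\gamma-\eta}$ absorbs powers of $\log m$. Unless stated otherwise, constants in $\lesssim$ depend only on $\alpha$, on the parameters $\lambda,\Lambda$ below and on fixed auxiliary functions and exponents.

For $n\in\ZZ^s\setminus\{0\}$ and every $\eps>0$,
\begin{equation}\label{dio}
\|n\cdot\alpha\|\gtrsim|n|^{-s},\qquad \|n\cdot\alpha\|\gtrsim_\eps\prod_{i=1}^s(1+|n_i|)^{-1-\eps}.
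\end{equation}
The first bound follows by taking norms in the number field. The second is Schmidt's theorem \cite{Sch70}.

Let $m\ge1$ be a power of $2$ and put
\[
r_0=m^{-1/(s+1)},\qquad\sigma=m^{-s},\qquad\text{so that}\qquad mr_0^2=r_0^{-d}=m^\gamma .
\]
For $j_0\in\ZZ$ the \emph{hat weights} $\omega_j=\max(0,1-|j-j_0|/m)$ have sum $m$. The first bound in \eqref{dio} shows, for each $i$, that
\begin{equation}\label{strip}
\text{an arc of length $\mathcal{O}(\sigma)$ contains $j\alpha_i \bmod 1$ for only $\mathcal{O}(1)$ indices with $\omega_j\ne0$.}
\end{equation}
Let $\delta=\mathrm{diag}(\delta_1,\dots,\delta_d,1)$ with $\sigma\le\delta_i\le1$, let $V=\det\delta$, and let $a\in\RR^s$. For bounded, compactly supported $f$ on $\RR^d\times\RR$ define
\[
E(f)=\sum_j\omega_j\sum_{p\in\ZZ^s}f\big(\delta^{-1}(j\alpha+p-a)\big)-mV\int f .
\]

Let $\mathcal{H}=\mathcal{H}(\lambda,\Lambda)$, with $\lambda,\Lambda>0$, be the class of $h:\RR^d\to\RR$ such that $|h(0)|\le\Lambda$ and $h-\lambda|x|^2/2$ is convex and $\Lambda$-Lipschitz. A convex $\Lambda$-Lipschitz function $f$ on a cube extends to $\RR^d$ by $\inf_z(f(z)+\Lambda|x-z|)$. So every strongly convex Lipschitz function on a cube extends to a member of such a class.

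Fix a smooth non-decreasing $\chi^+$ which is $0$ on $(-\infty,-2]$ and $1$ on $[-1,\infty)$. Our criterion is
\[
\cQ_m(h)=\sup\Big|E\Big(1_B(x)\big(G(x,y)-\chi^+(y)\big)\Big)\Big| .
\]
The supremum is over $j_0$, $a$, all axis-parallel boxes $B\subset[0,1]^d$, and all $G$ with $1_{y>h(x)}\le G\le1_{y\ge h(x)}$. We call such a $G$ a \emph{step at $h$}. The term $\chi^+(y)$ only serves to make the support compact.

\begin{proposition}\label{P:unif}
For $h\in\mathcal{H}$ we have $\cQ_m(h)\lesssim(mV)^\gamma+m^{\gamma-\eta}$.
\end{proposition}

\begin{proposition}\label{P:small}
Let $h\in\mathcal{H}$.
\begin{itemize}
\item[i)] If $h$ and $\delta$ are fixed, then $\cQ_m(h)=o(m^\gamma)$.
\item[ii)] If $h$ is $C^{2,\mu}$ on $[-c,1+c]^d$ for some $c>0$, then $\cQ_m(h)\lesssim V^{-s}m^{\gamma-\eta_\mu}$. The constant depends also on $c$, $\mu$ and the $C^{2,\mu}$ norm.
\end{itemize}
\end{proposition}

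These are proved in Sections~\ref{S:unif} and~\ref{S:small}. We first deduce the upper bounds from them.

\section{Proof of Theorems~\ref{T:K} and~\ref{T:S}}

For a box $B\subset[0,1)^d$ let $\iota_j(B)=1$ if the $j$-th driver point is accepted and $x_j\in B$, and $\iota_j(B)=0$ otherwise. Put
\[
\mathcal{E}_M=\sup_B\Big|\sum_{j=1}^M\Big(\iota_j(B)-\int_B\frac\psi L\Big)\Big|,\qquad
\mathcal{E}'_m=\sup_{B,\ j_0\ge m}\Big|\sum_j\omega_j\Big(\iota_j(B)-\int_B\frac\psi L\Big)\Big| .
\]
Then $|N-MC/L|\le\mathcal{E}_M$, and the triangle inequality gives $D^*_{N,\psi}\le2\mathcal{E}_M/N$.

Let $2^l$ be the least power of $2$ exceeding $M$, and expand $f=1_{[1,M]}$ on $\{0,\dots,2^l\}$ in the Faber-Schauder basis. The hat of half-width $m$ centred at an odd multiple $j_0$ of $m$ has coefficient $f(j_0)-\frac12(f(j_0-m)+f(j_0+m))$. For each $m$ at most two of these are non-zero. Hence $\mathcal{E}_M\le2\sum_{m\le M}\mathcal{E}'_m$, the sum being over powers of $2$. Each of the bounds $\mathcal{O}(m^\gamma)$, $o(m^\gamma)$, $\mathcal{O}(m^{\gamma-\eta_\mu})$ therefore passes from $\mathcal{E}'_m$ to $\mathcal{E}_M$, and each implies $N\sim MC/L$.

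\begin{proof}[Proof of Theorem~\ref{T:K}]
Take $\delta_i=1$ and $a=0$. Suppose $\psi$ is strongly convex, and extend $\psi/L$ to $h\in\mathcal{H}$. In the $C^{2,\mu}$ case we extend from a slightly larger cube on which the Hessian is still definite. Then $\iota_j(B)$ is the periodization, evaluated at $j\alpha$, of
\[
1_B(x)\,1_{0\le y\le h(x),\ y<1}=1_B\,(1_{y\ge0}-\chi^+(y))-1_B\,(G-\chi^+(y)),
\]
where $G$ is a step at $h$. The first term on the right is, up to sign, an average of indicators of boxes of bounded size. Also, $\omega$ is an average of indicators of intervals of length at most $2m$. The discrepancy of $\mathcal{K}_M$ with respect to boxes is $\mathcal{O}(M^{-1+\eps})$ by a theorem of Niederreiter \cite{Nie}, and so is that of its translates modulo $1$. Thus $\mathcal{E}'_m\le\cQ_m(h)+\mathcal{O}(m^\eps)$, and Proposition~\ref{P:small} applies. For strongly concave $\psi$, replace $y$ by $-y$ and $\alpha_s$ by $-\alpha_s$, and take $h=-\psi/L$.
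\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:S}]
Put $h_0=g$ and $h_1=g-\psi/L$. Now $\iota_j(B)$ is the periodization at $j\alpha$ of
\[
1_B(x)\,1_{h_1(x)\le y\le h_0(x),\ y>h_0(x)-1}=1_B\,(G_1-G_0),
\]
where $G_0=1_{y>h_0}$ and $G_1$ is a step at $h_1$, because $0\le h_0-h_1\le1$.

Partition $(0,1)$ into the intervals $[2^{-l-1},2^{-l})$ and $[1-2^{-l},1-2^{-l-1})$, $l\ge1$, and $(0,1)^d$ into their products $\Delta$. By \eqref{strip}, the boxes with a side shorter than $\sigma$ together contribute $\mathcal{O}(1)$ to $\mathcal{E}'_m$. There are $\mathcal{O}(\log^d(2m))$ other boxes. For each of them let $\delta_i$ be its side lengths, and let $a$ be the point of the graph of $g$ over its lower corner. Let $h_0^\Delta,h_1^\Delta$ be the functions whose graphs are the images of those of $h_0,h_1$ under $z\mapsto\delta^{-1}(z-a)$.

On the doubled box, which corresponds to $[-\frac12,\frac32]^d$, the distance from $x^{(i)}$ to $\{0,1\}$ lies between $\delta_i/2$ and $5\delta_i/2$. So $h_0^\Delta$ has Hessian at least $\frac4{25}I$ there, and its derivatives of each order are bounded independently of $\Delta$. Next,
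\[
h_1=\tfrac12g+\big(\tfrac12g-2|x|^2\big)+\big(2|x|^2-\psi/L\big).
\]
Both brackets are convex, the first because $g$ has Hessian at least $8I$. The second has oscillation at most $2d+1$ on the unit cube, so by convexity its slope in $x^{(i)}$ is $\mathcal{O}(1/\delta_i)$ on the doubled box. Hence $h_0^\Delta,h_1^\Delta$ extend from $[-\frac12,\frac32]^d$ to members of $\mathcal{H}(\lambda,\Lambda)$, with $\lambda,\Lambda$ depending only on $d$, and
\[
\mathcal{E}'_m\lesssim1+\sum_\Delta\big(\cQ_m(h_0^\Delta)+\cQ_m(h_1^\Delta)\big).
\]

The series $\sum_\Delta V^\gamma$ over all boxes converges, so Proposition~\ref{P:unif} gives $\mathcal{E}_M\le cM^\gamma$ with $c=c(\alpha)$. Let $\varrho=C/L$. If $N\ge\varrho M/2$, then $D\le2c(2/\varrho)^\gamma N^{\gamma-1}$. Otherwise $\varrho M/2\le cM^\gamma$, so $N^{1-\gamma}\le(\varrho M)^{1-\gamma}\le2c\varrho^{-\gamma}$, and the bound follows from $D\le1$. This proves i).

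For ii), apply Proposition~\ref{P:small}\,i) to finitely many boxes and Proposition~\ref{P:unif} to the rest, for which $\sum V^\gamma$ can be made arbitrarily small. For iii), the $C^{2,\mu}$ norms of the $h_i^\Delta$ are uniformly bounded. Apply Proposition~\ref{P:small}\,ii) if $V\ge m^{-\eta_\mu/(2s)}$ and Proposition~\ref{P:unif} otherwise.
\end{proof}

\section{Proof of Proposition~\ref{P:unif}}\label{S:unif}

For $n\in\ZZ^s$ we always write $\delta n=(u,k)\in\RR^d\times\ZZ$. For $f\in C_c^\infty$, Poisson summation gives
\begin{equation}\label{poisson}
E(f)=V\sum_{n\ne0}\cF(n)\,e\big(n\cdot(j_0\alpha-a)\big)\,\hat f(u,k),
\end{equation}
where $\cF(n)=\sum_{|j|<m}(1-|j|/m)e(jn\cdot\alpha)$ is a value of the Fej\'er kernel. Thus $0\le\cF(n)\lesssim m(1+m\|n\cdot\alpha\|)^{-2}$. All sums and counts below exclude $n=0$.

\begin{lemma}\label{L:spec}
\begin{itemize}
\item[a)] If $K_1,\dots,K_s\ge1$ have product $\Pi$, then $V\sum\cF(n)\lesssim\Pi(\Pi/V)^\eps$, where the sum is over $|u_i|\le K_i$, $|k|\le K_s$.
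\item[b)] If $K\ge m^{1/s}$, then $V\sum_{|\delta n|\le K}\cF(n)\lesssim K^s$.
\item[c)] For $K,\Theta>0$ there are $\mathcal{O}(V^{-s}K^s\Theta)$ vectors with $|\delta n|\le K$ and $\|n\cdot\alpha\|\le\Theta$. For $X\ge0$, the sum of $\cF(n)$ over $|\delta n|\le K$, $m\|n\cdot\alpha\|\ge X$ is $\mathcal{O}(V^{-s}K^s/(1+X))$.
\end{itemize}
\end{lemma}

\begin{proof}
Suppose the values $n\cdot\alpha$ are $\varsigma$-separated modulo $1$ as $n$ runs through some set. Then at most $1+2\Theta/\varsigma$ of them satisfy $\|n\cdot\alpha\|\le\Theta$. Summing over dyadic $\Theta\ge1/m$ gives $\sum\cF(n)\lesssim m+1/\varsigma$. If the set contains $0$, which is not counted, the terms $1$ and $m$ can be dropped.

By \eqref{dio} we may take $\varsigma\gtrsim(\Pi/V)^{-1-\eps}$ in a) and $\varsigma\gtrsim(K/V)^{-s}$ in c). For the last assertion of c), sum only over $\Theta\gtrsim(1+X)/m$. For b), cover the range of $n$ by $\mathcal{O}(1/V)$ cubes of side $K$, in each of which $\varsigma\gtrsim K^{-s}$.
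\end{proof}

\subsection{Smooth approximation of the step}

Let $\beta(x)=\prod_i\beta_i(x^{(i)})$, where $\beta_i$ is the indicator of the $i$-th side of $B$ convolved with a fixed smooth probability density rescaled to $[-\sigma,\sigma]$. By \eqref{strip}, replacing $1_B$ by $\beta$ in the criterion costs $\mathcal{O}(1)$. Since $\omega_j\ge0$, if $F^-\le G\le F^+$ wherever $\beta\ne0$, then
\begin{equation}\label{sandwich}
\big|E\big(1_B(G-\chi^+(y))\big)\big|\lesssim1+mV\!\int\!\beta(F^+-F^-)+\max_\pm\big|E\big(\beta(F^\pm-\chi^+(y))\big)\big| .
\end{equation}
Put $\chi^-(t)=\chi^+(t-3)$. Whenever $|h(x)-\ell|\le\theta$, we have
\begin{equation}\label{step}
\chi^-\Big(\frac{y-\ell}\theta\Big)\le G(x,y)\le\chi^+\Big(\frac{y-\ell}\theta\Big),
\end{equation}
and the difference of the two bounds has integral $3\theta$ in $y$. From now on $\chi$ stands for either of $\chi^\pm$.

For dyadic $r\le1$ let $\cG_r=r\ZZ^d\cap[-1,2]^d$. A grid point $q$ is always understood together with its scale $r$, and $I_q(t)=q+[-tr,tr]^d$. Fix a smooth $\phi\ge0$ supported in $(-1,1)^d$ whose integer translates sum to $1$, and let $\phi_q(x)=\phi((x-q)/r)$. With $\partial h$ the subdifferential, choose $\xi_q\in\partial h(q)$ and put
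\[
\ell_q(x)=h(q)+\xi_q\cdot(x-q),\qquad\theta_q=3\sqrt d\,r\operatorname{diam}\partial h(I_q(3)),
\]
\[
\chi_q=\chi\Big(\frac{y-\ell_q(x)}{\theta_q}\Big),\qquad F_r=\sum_{q\in\cG_r}\phi_q\chi_q .
\]
Then $0\le h-\ell_q\le\theta_q$ on $I_q(3)$, so $F_r^\pm$ may be used in \eqref{sandwich}. Strong convexity gives
\begin{equation}\label{mono}
(\xi-\xi')\cdot(x-x')\ge\lambda|x-x'|^2\qquad\text{for }\xi\in\partial h(x),\ \xi'\in\partial h(x').
\end{equation}
Together with the Lipschitz bound this yields $r^2\lesssim\theta_q\lesssim r$. By a \emph{slope system} we mean a choice of $\zeta_q\in\partial h(q+q_0)$ for $q\in\cG_r$, with $q_0\in[-3r,3r]^d$ independent of $q$.

\begin{lemma}\label{L:geom}
For every slope system, $\zeta\in\RR^d$ and $\tau\ge r$,
\[
\sum_{q:\,|\zeta_q-\zeta|\le\tau}\min(\theta_q,r\tau)\lesssim r^{2-d}\tau^d .
\]
In particular $\sum_qr^d\theta_q\lesssim r^2$.
\end{lemma}

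\begin{proof}
Every $\xi\in\RR^d$ is a subgradient of $h$ at exactly one point, and by \eqref{mono} this point is a $\lambda^{-1}$-Lipschitz function of $\xi$. Hence the $r$-neighbourhoods of the sets $\partial h(I_q(3))$ have bounded overlap.

Each of these sets is connected, because $\partial h$ is upper semicontinuous with non-empty compact convex values. It therefore contains points at distances $0,2r,4r,\dots$ from $\zeta_q$, up to the smaller of $\tau$ and half its diameter. The open $r$-balls about these points are disjoint and have total volume $\gtrsim r^{d-2}\min(\theta_q,r\tau)$. If $|\zeta_q-\zeta|\le\tau$, they lie within $3\tau$ of $\zeta$. Comparing volumes proves the first claim. For the second, take $\tau$ to be a large constant.
\end{proof}

\subsection{Fourier estimates}

In the sequel $r_0/\log(3m)\le r\le1$, and so $\sigma\le r$. Let $J_q$ be the set of $i$ for which $\beta_i$ is constant on the $i$-th side of $I_q(1)$. For $w\in\RR^d$, let $w_J$ be its projection to the coordinates in $J$, and put
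\[
\pi_r(w)=\prod_{i=1}^d(1+r|w_i|)^{-1}(1+\sigma|w_i|)^{-1}.
\]
Call $b(x)$ \emph{$r$-smooth} if $|\partial^lb|\lesssim_lr^{-|l|}$ for all multi-indices $l$. If such a $b$ is supported in $I_q(1)$, then
\[
\|\partial^l(\beta b)\|_{L^1}\lesssim r^d\prod_{i\in J_q}r^{-l_i}\prod_{i\notin J_q,\ l_i\ge1}r^{-1}\sigma^{1-l_i}.
\]
Integration by parts gives
\begin{equation}\label{bump}
|\widehat{\beta b}(w)|\lesssim r^d(1+r|w_{J_q}|)^{-d-2}\pi_r(w).
\end{equation}
Given a slope system, write $w=u+k\zeta_q$ and define the majorant
\[
W_q(n)=r^d\min(\theta_q,1/|k|)\,(1+r^2|k|)^{-d-2}(1+r|w_{J_q}|)^{-d-2}\pi_r(w).
\]

For the transform in $y$ we use the identity
\begin{equation}\label{vert}
\int\Big[\chi\Big(\frac{y-\ell'}{\theta'}\Big)-\chi\Big(\frac{y-\ell}{\theta}\Big)\Big]e(-ky)\rd y
=\frac{\widehat{\chi'}(k\theta')e(-k\ell')-\widehat{\chi'}(k\theta)e(-k\ell)}{2\pi\mathrm{i}k},
\end{equation}
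understood by continuity at $k=0$. Here $\widehat{\chi'}$ is a Schwartz function with value $1$ at $0$. Hence, if $\theta'\lesssim\theta$ and $|k|\theta\lesssim1$, the right-hand side has the form
\begin{equation}\label{vert2}
\theta\,e(-k\ell)\,\Xi\big((\ell'-\ell)/\theta\big),
\end{equation}
where $\Xi$ and each of its derivatives are uniformly bounded on bounded sets.

\begin{lemma}\label{L:step}
Let $b$ be $r$-smooth. There are $\mathcal{O}(1)$ slope systems such that, for every $q\in\cG_r$, the Fourier transform of $\beta b\phi_q(F_{r/2}-\chi_q)$ at $(u,k)$ is bounded by a constant times the sum of the corresponding $W_q(n)$.
\end{lemma}

\begin{proof}
The function is a sum of terms $\beta b\phi_q\phi_{q'}(\chi_{q'}-\chi_q)$, where $q'\in\cG_{r/2}$ and $q'-q$ takes $\mathcal{O}(1)$ values. For these $I_{q'}(3)\subset I_q(3)$. Hence $r^2\lesssim\theta_{q'}\le\theta_q$ and $|\xi_{q'}-\xi_q|\lesssim\theta_q/r$, and $|\ell_{q'}-\ell_q|\le\theta_q$ on $I_{q'}(3)$.

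If $|k|\theta_q\le1$, use \eqref{vert2} and then \eqref{bump} with $w=u+k\xi_q$. Otherwise apply \eqref{bump} separately to the two terms of \eqref{vert}, with slopes $\xi_{q'}$ and $\xi_q$, and use the decay of $\widehat{\chi'}$.
\end{proof}

\begin{lemma}\label{L:sum}
For every slope system,
\[
V\sum_q\sum_n\cF(n)W_q(n)\lesssim r^{-d}+m^{\gamma-\eta}.
\]
For $Z\ge2$, the pairs $(q,n)$ which violate one of the conditions
\begin{equation}\label{core}
Z^{-1}\le r^2|k|\le Z,\qquad r|w|\le Z,\qquad m\|n\cdot\alpha\|\le Z
\end{equation}
contribute $\mathcal{O}(V^{-s}Z^{-1}r^{-d}+m^{\gamma-\eta})$.
\end{lemma}

\begin{proof}
Fix $n$ and put $U=\max(|k|,1/r)$ and $\tau=\max(r,1/(rU))$. Since $\theta_q\lesssim r$, we have $\min(\theta_q,1/|k|)\lesssim\min(\theta_q,r\tau)$. We claim that
\[
\sum_q\min(\theta_q,r\tau)(1+r|w_{J_q}|)^{-d-2}\lesssim r^{2-d}\tau^d .
\]
If $|k|\le1/r$, then $\tau=1$ and this is the last assertion of Lemma~\ref{L:geom}. Otherwise $r|w_J|\ge|(\zeta_q+u/k)_J|/\tau$. For those $q$ with $|J_q|=d$, apply Lemma~\ref{L:geom} to the balls of radius $2^l\tau$, $l\ge0$, about $-u/k$. If $J_q=J$ with $|J|<d$, the coordinates of $q$ outside $J$ take $\mathcal{O}(1)$ values. Once they are fixed, the vectors $(\zeta_q)_J$ are $\lambda r$-separated by \eqref{mono}. These $q$ thus contribute $\lesssim r\tau(\tau/r)^{|J|}\le r^{2-d}\tau^d$, and the claim follows.

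Consequently, with the factor $\pi_r(w)$ left out, the sum of $W_q(n)$ over $q$ is
\begin{equation}\label{sumq}
\lesssim r^{2-d}U^{-d}(1+r^2U)^{-2}.
\end{equation}
Group the $n$ according to $K\le U<2K$, with $K\ge1/r$ dyadic. Choose a constant $c_1\ge1$ such that all $|\zeta_q|\le c_1/2$.

Consider first the $n$ with $|u_i|\le c_1U$ for all $i$, and use $\pi_r\le1$. By Lemma~\ref{L:spec}\,b), the groups with $K\ge m^{1/s}$ contribute
\begin{equation}\label{sumK}
\lesssim r^{-d}\sum_Kr^2K(1+r^2K)^{-2}\lesssim r^{-d}.
\end{equation}
By Lemma~\ref{L:spec}\,a) and $t(1+t)^{-2}\le t^{1/2}$, those with $K<m^{1/s}$ contribute $\lesssim m^{1/(2s)+\mathcal{O}(\eps)}r^{1-d}$.

For the remaining $n$, each coordinate with $|u_i|>c_1U$ has $|w_i|\ge|u_i|/2$. Split it into dyadic ranges $|u_i|\asymp K_i$ and use Lemma~\ref{L:spec}\,a). Such a coordinate produces the factor
\[
\sum_{K_i}K_i^{1+\eps}(rK_i)^{-1}(1+\sigma K_i)^{-1}\lesssim r^{-1}\sigma^{-\eps},
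\]
while $k$ and every other coordinate produce $K^{1+\eps}$. As $1/r\le K$, the product is at most $m^{\mathcal{O}(\eps)}K^{d+d\eps}/r$. Multiplying by \eqref{sumq} and summing over $K$ gives $m^{\mathcal{O}(\eps)}r^{1-d}$. Finally $r^{1-d}\lesssim m^{\gamma-1/(s+1)+\eps}$ and $1/(2s)<1/(s+1)$, which proves the first assertion.

For the second we need only revisit \eqref{sumK}. If the first condition in \eqref{core} fails, the restricted sum over $K$ is $\mathcal{O}(1/Z+r)$. If the second fails, $\pi_r(w)\le1/Z$. If the third fails, use Lemma~\ref{L:spec}\,c) in place of b).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{P:unif}]
At scale $1$, the function $\phi_q(\chi_q-\chi^+(y))$ has bounded support and bounded derivatives. After substituting $y+\ell_q(x)$ for $y$, \eqref{bump} shows that its product with $\beta$ has Fourier transform $\mathcal{O}(W_q)$. Also $F_{r/2}-F_r=\sum_q\phi_q(F_{r/2}-\chi_q)$ wherever $\beta\neq0$. Telescoping, we obtain from \eqref{poisson} and Lemmas~\ref{L:step} and~\ref{L:sum} that
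\begin{equation}\label{coarse}
\big|E\big(\beta(F_r-\chi^+(y))\big)\big|\lesssim r^{-d}+m^{\gamma-\eta}.
\end{equation}
By Lemma~\ref{L:geom}, $\int\beta(F_r^+-F_r^-)\lesssim r^2$. So \eqref{sandwich} gives $\cQ_m(h)\lesssim mVr^2+r^{-d}+m^{\gamma-\eta}$. Take for $r$ the least dyadic number not below $\min(1,(mV)^{-1/(s+1)})$.
\end{proof}

\section{Proof of Proposition~\ref{P:small}}\label{S:small}

By the preceding proof, only scales comparable to $r_0$ can contribute a fixed fraction of $m^\gamma$. We show that at these scales a small proportion of the cubes is negligible, and that there is cancellation wherever $h$ is close to a quadratic. Both steps use the following count.

\begin{lemma}\label{L:tube}
Let $(\zeta_q)$ be a bounded family such that each ball of radius $\tau\ge r$ contains $\mathcal{O}((\tau/r)^d)$ of its members. Let $Kr\le R\le K$ and $\Theta>0$. The number of pairs $(q,n)$ with
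\[
n\neq0,\qquad|k|\le K,\qquad|u+k\zeta_q|\le R,\qquad\|n\cdot\alpha\|\le\Theta
\]
is $\mathcal{O}(V^{-s}KR^d\Theta\,r^{-d})$.
\end{lemma}

\begin{proof}
Group the pairs by the dyadic size $K'$ of $\max(|k|,R)$. In a group $|\delta n|\lesssim K'$, so Lemma~\ref{L:spec}\,c) leaves $\mathcal{O}(V^{-s}K'^s\Theta)$ choices of $n$. Each is paired with $\mathcal{O}((R/(K'r))^d)$ indices $q$. Now sum over $K'\lesssim K$.
\end{proof}

By \eqref{mono}, the lemma applies to every slope system.

\subsection{Small families of cubes}

\begin{lemma}\label{L:few}
Fix $\delta$ and $0<\eps<1$. There is $t>0$ such that, for all large $m$, all dyadic $r\in[\eps r_0,r_0/\eps]$, every slope system and every set $\mathcal{P}\subset\cG_r$ with at most $tr^{-d}$ elements,
\[
V\sum_{q\in\mathcal{P}}\sum_n\cF(n)W_q(n)\le\eps m^\gamma .
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{L:sum} we can fix $Z$ so that the pairs violating \eqref{core} contribute at most $\eps m^\gamma/2$ for large $m$. For the rest of this proof constants may depend on $\eps$, $Z$ and $\delta$. Each remaining pair contributes at most $Zmr^{d+2}=\mathcal{O}(1)$, so it suffices to count these pairs.

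Consider the lattice $\Gamma=\{(\delta n,n\cdot\alpha-p)\mid n\in\ZZ^s,\ p\in\ZZ\}\subset\RR^{s+1}$, of determinant $V$, and the symmetric convex bodies
\[
\mathcal{C}_q=\{(u,k,\vartheta)\mid |k|\le Z/r^2,\ |u+k\zeta_q|\le Z/r,\ |\vartheta|\le Z/m\},
\]
of volume $\mathcal{O}(1)$. We claim that for $X\ge1$, with the origin now counted,
\[
\#(\Gamma\cap\mathcal{C}_q)\lesssim X^s\,\#(\Gamma\cap X^{-1}\mathcal{C}_q).
\]
If $\Gamma\cap\mathcal{C}_q$ spans $\RR^{s+1}$, then $(s+1)\mathcal{C}_q$ contains a fundamental domain of $\Gamma$. Its translates by $\Gamma\cap\mathcal{C}_q$ are disjoint and lie in $(s+2)\mathcal{C}_q$, so the left side is $\mathcal{O}(1)$. Otherwise $\Gamma\cap\mathcal{C}_q$ lies in a central hyperplane section of $\mathcal{C}_q$. This section is covered by $\mathcal{O}(X^s)$ translates of $(2X)^{-1}\mathcal{C}_q$. Taking differences, each translate contains at most $\#(\Gamma\cap X^{-1}\mathcal{C}_q)$ lattice points. This proves the claim.

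For $m>2Z$, Lemma~\ref{L:tube} shows that the bodies $X^{-1}\mathcal{C}_q$ contain $\mathcal{O}(X^{-s-1}r^{-d})$ non-zero lattice points in total. The number of remaining pairs is therefore $\mathcal{O}((X^st+X^{-1})m^\gamma)$. Choose $X$ large and then $t$ small.
\end{proof}

\subsection{Cancellation on quadratic patches}

Let $Z\ge2$ be an integer and $Y=Z^{c_0}$, where $c_0\ge12$ is an integer, depending only on $s$, which is fixed at the end of the next proof. Choose a dyadic $\rho$, and define $T$ and $\theta_*$, by
\[
Y^{30}\le T=\rho/r_0<2Y^{30},\qquad\theta_*=r_0^2/Z .
\]
We assume $T^4r_0\le1$, so that $\rho\le T^{-3}$.

\begin{lemma}\label{L:cancel}
Let $\mathcal{I}\subset\cG_\rho$. Suppose that for each $q\in\mathcal{I}$ we have $\beta=1$ on $I_q(1)$, and that $|h-P_q|\le\theta_*$ on $I_q(4)$ for a quadratic polynomial $P_q$ whose Hessian satisfies $\lambda I\le H_q\le\Lambda_1I$. Put $\chi_q^*=\chi((y-P_q(x))/\theta_*)$. Then
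\[
\sum_{q\in\mathcal{I}}\big|E\big(\phi_q(\chi_q^*-\chi_q)\big)\big|\lesssim_{\Lambda_1}V^{-s}Z^{-1/2}m^\gamma+m^{\gamma-\eta}.
\]
\end{lemma}

\begin{proof}
Constants may depend on $\Lambda_1$. The exponent in $Z^{\mathcal{O}(1)}$ depends only on $s$, and not on $c_0$.

\emph{Step 1: reduction to an exponential sum.} Let $\zeta_q=\nabla P_q(q)$. The difference between $h$ and the tangent plane of $P_q$ at $q$ is convex and $\mathcal{O}(\rho^2)$ on $I_q(4)$. Hence $\partial h(I_q(3))$ lies within $\mathcal{O}(\rho)$ of $\zeta_q$. It follows that $\theta_q\asymp\rho^2$, that $(P_q-\ell_q)/\theta_q$ is $\rho$-smooth on $I_q(1)$, and that $(\zeta_q)$ satisfies the hypothesis of Lemma~\ref{L:tube} with $r=\rho$.

Apply \eqref{vert} with $\ell'=P_q$ and $\ell=\ell_q$. For $|k|<\rho^{-2}$, by \eqref{vert2} and \eqref{bump}, the Fourier transform of $\phi_q(\chi_q^*-\chi_q)$ is $\mathcal{O}(W_q)$ for the slope system $(\xi_q)$. For $|k|\ge\rho^{-2}$ the same holds for the part coming from the second term of \eqref{vert}. By Lemma~\ref{L:sum}, all these contribute $\mathcal{O}(T^{-d}m^\gamma+m^{\gamma-\eta})$.

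For the first term, attach to $n$ and $q$ the coordinates
\[
\kappa=r_0^2k,\qquad z=r_0^2(u+k\zeta_q)/\rho,\qquad\vartheta=m\|n\cdot\alpha\| .
\]
The first two are linear in $n$. Fourier inversion of $\phi$ and the Fresnel integral give the exact formula
\begin{multline*}
\int\phi_q(x)e(-u\cdot x-kP_q(x))\rd x\\
=\frac{e(-u\cdot q-kP_q(q)-d\operatorname{sgn}(k)/8)}{|k|^{d/2}\sqrt{\det H_q}}\;e\Big(T^2\frac{z\cdot H_q^{-1}z}{2\kappa}\Big)\,\Phi_q\Big(\frac z\kappa,\frac1{T^2\kappa}\Big),
\end{multline*}
where $\Phi_q(x,t)=\int\hat\phi(\xi)\,e(-\xi\cdot H_q^{-1}x+\frac t2\,\xi\cdot H_q^{-1}\xi)\rd\xi$. For $|t|\le1$, the function $\Phi_q$ and its first derivatives are $\mathcal{O}((1+|x|)^{-A})$ for every $A$. Since $m|k|^{-1-d/2}=|\kappa|^{-1-d/2}$ and $V\le1$, it remains by \eqref{poisson} to bound $\sum_q|S_q|$, where
\[
S_q=\sum_n\mathcal{A}_q(n)e(\Psi_q(n)),\qquad\Psi_q(n)=T^2\frac{z\cdot H_q^{-1}z}{2\kappa}+(\text{a linear form in }n),
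\]
\[
\mathcal{A}_q(n)=c_q^\pm\,\frac{\cF(n)}m\,|\kappa|^{-1-d/2}\,\widehat{\chi'}(\kappa/Z)\,\Phi_q\Big(\frac z\kappa,\frac1{T^2\kappa}\Big).
\]
Here $c_q^\pm=\mathcal{O}(1)$ depends on $n$ only through the sign of $\kappa$, and terms with $|\kappa|<T^{-2}$ are defined to be zero.

\emph{Step 2: truncation.} We have $z/\kappa=(\zeta_q+u/k)/\rho$. So for fixed $n$ and $X\ge0$, the sum of $|\Phi_q|$ over those $q$ with $|z/\kappa|\ge X$ is $\mathcal{O}((1+X)^{-A}(1+|u/k|)^{-A})$ for every $A$. By Lemma~\ref{L:spec}\,c), the sum of $|\mathcal{A}_q(n)|$ over all pairs with $|\kappa|\asymp\kappa_0$ is then
\[
\lesssim V^{-s}m^\gamma\,\kappa_0^{d/2}(1+\kappa_0/Z)^{-A}.
\]
It gains a factor $Z^{-d}$ if we impose $|z/\kappa|\ge Z$ or $\vartheta\ge Z^d$. Define
\[
\cB_q(t)=\{n\mid(tZ)^{-1}\le|\kappa|\le tZ^2,\ |z|\le tZ^3,\ \vartheta\le tZ^d\}.
\]
Summing over dyadic $\kappa_0$, we find
\begin{equation}\label{tail}
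\sum_q\sum_{n\notin\cB_q(1)}|\mathcal{A}_q(n)|\lesssim V^{-s}Z^{-1/2}m^\gamma .
\end{equation}
In the present coordinates Lemma~\ref{L:tube} says that, for $K_1\le K_2\le K_1/\rho$,
\begin{equation}\label{count}
\#\{(q,n)\mid n\ne0,\ |\kappa|\le K_1,\ |z|\le K_2,\ \vartheta\le K_3\}\lesssim V^{-s}K_1K_2^dK_3\,m^\gamma .
\end{equation}
In particular $\sum_q\#\cB_q(2)\lesssim V^{-s}Z^{\mathcal{O}(1)}m^\gamma$. On $\cB_q(2)$ we also have $|\mathcal{A}_q|\lesssim Z^{\mathcal{O}(1)}$.

\emph{Step 3: choice of a direction.} Call $v\in\ZZ^s$ \emph{admissible} for $q$ if its coordinates satisfy
\begin{equation}\label{adm}
Y^{-12}\le|\kappa_v|\le Y^{-11},\qquad Y^{-10}\le|z_v|\le Y^{-9},\qquad\vartheta_v\le Y^{-9}.
\end{equation}
Suppose $q$ has no admissible vector. By subdividing the ranges of $\kappa$, $z$ and $n\cdot\alpha\bmod1$, split $\cB_q(2)$ into $\mathcal{O}(Z^{\mathcal{O}(1)}Y^{9d+20})$ classes, so that differences within a class obey the three upper bounds in \eqref{adm}. Every such difference violates one of the two lower bounds. Let $\nu_q$ be the number of non-zero vectors obeying the upper bounds and violating a lower bound. Then each class has at most $1+\nu_q$ elements.

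Apply \eqref{count} with $(K_1,K_2,K_3)$ equal to $(Y^{-12},Y^{-9},Y^{-9})$ and to $(Y^{-11},Y^{-10},Y^{-9})$. Since also $\#\cG_\rho\lesssim Y^{-30d}m^\gamma$, we obtain
\[
\sum_q(1+\nu_q)\lesssim V^{-s}Y^{-9d-21}m^\gamma .
\]
Apart from the terms in \eqref{tail}, the $q$ without an admissible vector thus contribute $\mathcal{O}(V^{-s}Z^{\mathcal{O}(1)}Y^{-1}m^\gamma)$ to $\sum|S_q|$.

\emph{Step 4: summation along the direction.} Let $v$ be admissible for $q$. By absolute convergence,
\[
S_q=\sum_{n\in\ZZ^s}Y^{-8}\sum_{l=1}^{Y^8}\mathcal{A}_q(n+lv)\,e(\Psi_q(n+lv)).
\]
These shifts change each of $\kappa,z,\vartheta$ by at most $1/Y$. If $n\notin\cB_q(2)$, then $n+lv\notin\cB_q(1)$, and these terms are covered by \eqref{tail}.

Let $n\in\cB_q(2)$. Then $\kappa+l\kappa_v$ has the sign and the order of magnitude of $\kappa$. The derivative of the Fej\'er kernel is at most $2\pi m^2$ in modulus, so
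\[
|\mathcal{A}_q(n+lv)-\mathcal{A}_q(n)|\lesssim Z^{\mathcal{O}(1)}/Y .
\]
Put $z_*=z-\kappa z_v/\kappa_v$, so that $z+lz_v=z_*+(\kappa+l\kappa_v)z_v/\kappa_v$. As a function of the real variable $l$, the phase is
\[
f(l)=\Psi_q(n+lv)=T^2\frac{z_*\cdot H_q^{-1}z_*}{2(\kappa+l\kappa_v)}+(\text{an affine function of }l).
\]
Now $|\kappa z_v/\kappa_v|\ge Y/(2Z)\ge2|z|$, and so $|z_*|\asymp|\kappa z_v/\kappa_v|$. As $H_q$ is positive definite, it follows that on $[0,Y^8]$
\[
|f^{(7)}|\asymp\lambda_7:=T^2|z_v|^2|\kappa_v|^5|\kappa|^{-6},\qquad Y^{-21}\lesssim\lambda_7\lesssim Y^{-12}.
\]
Van der Corput's derivative test \cite[Theorem 5.13]{Tit} states that if $|f^{(7)}|\asymp\lambda_7$ on $[0,X]$, with $X\ge1$, then
\[
\frac1X\Big|\sum_{1\le l\le X}e(f(l))\Big|\lesssim\lambda_7^{1/126}+X^{-1/32}\lambda_7^{-1/126}.
\]
For $X=Y^8$ the right-hand side is $\lesssim Y^{-12/126}+Y^{-1/4+1/6}\lesssim Y^{-1/12}$.

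Collecting the estimates gives
\[
\sum_q|S_q|\lesssim V^{-s}\big(Z^{-1/2}+Z^{\mathcal{O}(1)}Y^{-1/12}\big)m^\gamma ,
\]
and the lemma follows on taking $c_0$ large enough.
\end{proof}

\subsection{Completion of the proof}

\begin{proof}[Proof of Proposition~\ref{P:small}\,i)]
Let $0<\eps<1/4$, take $t$ from Lemma~\ref{L:few}, and let $c>0$ be a small constant depending only on $d$. By Alexandrov's theorem \cite[Section 6.4]{EG}, for almost every $x$ there is a quadratic polynomial $P^x$ with $h(x')-P^x(x')=o(|x'-x|^2)$ as $x'\to x$. Its Hessian is at least $\lambda I$. Choose $\Lambda_1$ so that this Hessian is at most $\Lambda_1I$ on a set $\Omega\subset[0,1]^d$ of measure greater than $1-ct$. Then fix $Z\ge1/\eps$ so large that the bound in Lemma~\ref{L:cancel}, including its constant, is at most $\eps m^\gamma$ for large $m$.

As $m\to\infty$, we have $\rho\to0$ while $\theta_*/\rho^2$ stays bounded below. So for large $m$ the set
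\[
\Omega_m=\{x\in\Omega\mid|h-P^x|\le\theta_*\text{ on }x+[-5\rho,5\rho]^d\}
\]
still has measure greater than $1-ct$. Let $\mathcal{I}$ consist of the $q\in\cG_\rho$ for which $\beta=1$ on $I_q(1)$ and $I_q(1)$ contains some $x\in\Omega_m$, and take $P_q=P^x$.

Let $\mathcal{J}$ consist of the other $q$ with $\beta\phi_q\not\equiv0$. Their cubes either lie within $\mathcal{O}(\rho)$ of $\partial B$ or are contained in $[0,1]^d\setminus\Omega_m$. Thus $\#\mathcal{J}\lesssim(ct+\rho)\rho^{-d}$. For $r\le\rho$ the function $b=\sum_{q\in\mathcal{J}}\phi_q$ is $r$-smooth. If $c$ is small and $m$ is large, then $b\phi_q\not\equiv0$ for at most $tr^{-d}$ points $q\in\cG_r$.

Take a dyadic $r_1\in[\eps r_0,2\eps r_0)$ and put $F=\sum_{q\in\mathcal{I}}\phi_q\chi_q^*+bF_{r_1}$. By \eqref{step} the functions $F^\pm$ may be used in \eqref{sandwich}, and
\[
m\int\beta(F^+-F^-)\lesssim m(\theta_*+r_1^2)\lesssim\eps m^\gamma .
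\]
Wherever $\beta\ne0$, we have
\[
F=F_\rho+\sum_{q\in\mathcal{I}}\phi_q(\chi_q^*-\chi_q)+\sum_{q\in\mathcal{J}}\phi_q(F_{\rho/2}-\chi_q)+\sum_{2r_1\le r\le\rho/2}b\,(F_{r/2}-F_r).
\]
The sum over $\mathcal{I}$ contributes at most $\eps m^\gamma$ to \eqref{sandwich}. Note that $\rho\ge r_0/\eps$. By \eqref{coarse} and Lemmas~\ref{L:step} and~\ref{L:sum}, the term $F_\rho$, the sum over $\mathcal{J}$ and the scales $r>r_0/\eps$ contribute $\mathcal{O}(\eps^dm^\gamma+m^{\gamma-\eta})$. By Lemmas~\ref{L:step} and~\ref{L:few}, each of the remaining $\mathcal{O}(\log(1/\eps))$ scales contributes $\mathcal{O}(\eps m^\gamma)$.

All bounds are uniform in $j_0,a,B,G$, and the implied constants do not depend on $\eps$, $\Lambda_1$ or $Z$. Hence $\limsup_mm^{-\gamma}\cQ_m(h)\lesssim\eps\log(1/\eps)$. Let $\eps\to0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{P:small}\,ii)]
By Proposition~\ref{P:unif} we may assume that $m$ is large. Take $Z=\lceil m^{\eta'}\rceil$. Let $\mathcal{I}$ consist of all $q\in\cG_\rho$ with $\beta=1$ on $I_q(1)$, and let $P_q$ be the second order Taylor polynomial of $h$ at $q$. Then $|h-P_q|\lesssim(Tr_0)^{2+\mu}$ on $I_q(4)$. If $\eta'>0$ is small in terms of $s$ and $\mu$, this is at most $\theta_*$, and also $T^4r_0\le1$.

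Use $F=F_\rho+\sum_{q\in\mathcal{I}}\phi_q(\chi_q^*-\chi_q)$ in \eqref{sandwich}. There are $\mathcal{O}(\rho^{1-d})$ points $q\notin\mathcal{I}$ with $\beta\phi_q\not\equiv0$, and each has $\theta_q\lesssim\rho^2$. Hence $m\int\beta(F^+-F^-)\lesssim m(\theta_*+\rho^3)\lesssim m^\gamma/Z$. Together with \eqref{coarse} and Lemma~\ref{L:cancel}, this gives $\cQ_m(h)\lesssim V^{-s}Z^{-1/2}m^\gamma+m^{\gamma-\eta}$.
\end{proof}

\section{Proof of Theorem~\ref{T:opt}}

Let $\mathcal{U}\subset C^2([0,1]^d)$ be the open set of functions with values in $(0,1)$ and negative definite Hessian. Write $D_M(\psi)$ for the discrepancy obtained with $T_M$. It is continuous at every $\psi$ whose graph avoids $T_M$. Adding small constants shows that the $\psi_0\in\mathcal{U}$ whose graphs avoid all the $T_M$ are dense.

Fix such a $\psi_0$ and a small $\tau>0$. We claim that for all large $M$ there is $\psi\in\mathcal{U}$ whose graph avoids $T_M$, with
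\[
\|\psi-\psi_0\|_{C^2}\lesssim\tau\qquad\text{and}\qquad D_M(\psi)\ge c(\psi_0,\tau)M^{-2/(s+1)},
\]
where $c(\psi_0,\tau)>0$. Given the claim, for each $M_0$ the union over $M\ge M_0$ of the interiors of the sets $\{D_M>\eps_MM^{-2/(s+1)}\}$ is open and dense in $\mathcal{U}$. Baire's theorem then proves Theorem~\ref{T:opt}.

To prove the claim, let $B=[0,\frac12)\times[0,1)^{d-1}$ and consider $\psi\in\mathcal{U}$ equal to $\psi_0$ outside $B$. The number $N'$ of samples outside $B$ and the integral $C'$ of $\psi$ outside $B$ are the same for all these $\psi$. Put $\nu=N'/C'\le M/C'$ and $\Psi(\psi)=N-N'-\nu\int_B\psi$. Testing the box $B$ gives
\[
D_M(\psi)\ge\Big|\frac{N'}N-\frac{C'}C\Big|=\frac{C'|\Psi(\psi)|}{CN}.
\]
Also $D_M(\psi)\ge1/(2N)$, since the empirical distribution function has jumps of at least $1/N$. If $D_M(\psi)\le C'/2$, then $N'/N\ge C'/2$, because $C\le1$, and so $N\le2\nu$. Thus
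\begin{equation}\label{alt}
D_M(\psi)>\frac{C'}2\qquad\text{or}\qquad D_M(\psi)\ge\max\Big(\frac1{4\nu},\frac{C'|\Psi(\psi)|}{2\nu}\Big).
\end{equation}
If $\nu\le M^{2/(s+1)}$, the claim holds with $\psi=\psi_0$.

Otherwise $\nu$ is large. Define $r$ by $\nu\tau r^{d+2}=1/2$, and place $\gtrsim r^{-d}$ disjoint cubes $q+[-r,r]^d$ in $B$. On each consider the bump $\tau'r^2\phi((x-q)/r)$, where $\tau'\in[\tau/2,\tau]$ is chosen so that the perturbed graphs avoid $T_M$. Since $\int\phi=1$, adding one bump changes $\Psi$ by an integer minus a number in $[\frac14,\frac12]$, hence by at least $\frac14$ in modulus. These changes are additive, and at least half of them have the same sign.

Adding those bumps yields $\psi_1\in\mathcal{U}$ with $\|\psi_1-\psi_0\|_{C^2}\lesssim\tau$ and $|\Psi(\psi_1)-\Psi(\psi_0)|\gtrsim r^{-d}\asymp(\tau\nu)^\gamma$. By \eqref{alt} and $\nu\le M/C'$, one of $\psi_0,\psi_1$ satisfies the claim. \qed

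\begin{remark}\rm
The gain $\eta_\mu$ supplied by the proof is very small, and we have not tried to optimize it. It does not account for the exponent of about $3/4$ observed in \cite{ZD17}. As in \cite{BCGT}, the implied constants are ineffective because they depend on Schmidt's theorem.
\end{remark}

\begin{remark}\rm
The shear works for one sign of curvature, since a sufficiently convex $\psi/L$ can cancel the curvature of $g$ on part of the cube. Theorem~\ref{T:S} therefore gives no bound for the discrepancy of $\mathcal{S}_M$ with respect to all convex sets.
\end{remark}

\end{document}
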